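# On the covering p-median polytope and forbidden induced forks: polyhedra and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covering form of the uncapacitated facility location and $p$-median problems, in which the revenue of a customer does not depend on which adjacent facility serves it. This form includes weighted set covering and maximum coverage. Suppose that the customer–location graph has $n$ nodes and excludes, as an induced subgraph, a fixed forest of paths and subdivided claws. We solve both problems in time $n^{O(\log n)}$ and give extended formulations of that size for their polytopes. For every finite list of forbidden induced subgraphs that contains no such forest, the problems are NP-hard. We also characterize, with no complexity assumption, the finite lists of forbidden submatrices for which these polytopes have extended formulations of quasi-polynomial size.

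**Key words.** facility location, $p$-median, set covering, extended formulations, forbidden induced subgraphs

**AMS subject classifications.** 90C27, 90C57, 05C85

## 1. Introduction

Let $G=(U\cup V,A)$ be a bipartite graph with $n$ nodes. The nodes in $U$ are *customers* and those in $V$ are *locations*. Opening facilities at $X\subseteq V$ covers the set $\Gamma(X)$ of customers with a neighbor in $X$. Given rational weights $f(v)$ and $b(u)$ of arbitrary sign, the *covering facility location problem* (CFLP) is

$$\max_{X\subseteq V}\ \sum_{v\in X}f(v)+\sum_{u\in\Gamma(X)}b(u). \tag{1}$$

The *covering $p$-median problem* (CpMP) has the additional constraint

$$|X|=p. \tag{2}$$

Let $P(G)$ be the convex hull of the incidence vectors $(y,z)=(\chi^X,\chi^{\Gamma(X)})$, and let $P_p(G)$ be the convex hull of those that satisfy (2). The set covering polytope is the face $z=\mathbf 1$ of $P(G)$. After complementing the variables, (1) is binary polynomial optimization and $P(G)$ is the multilinear polytope. Problems with a separate revenue for each arc take the form (1) on their *level graph* (subsection 2.2), and our hypotheses then refer to that graph.

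The *$t$-fork* $S_t$ consists of a center joined to one end of each of three disjoint paths with $t$ nodes. Baïou, Barahona, and Correa [2] studied the graphs that do not contain, as a subgraph, a 2-fork centered at a location. They proved that these are exactly the graphs for which (2) preserves the integrality of the prize-collecting facility location polytope. They also described the polytopes and gave polynomial algorithms.

Their condition amounts to forbidding finitely many submatrices of the customer–location matrix. This raises a general question: which finite lists of forbidden configurations make the problems, or their polytopes, tractable?

Call a graph a *fork forest* if each of its components is a path or a subdivision of $K_{1,3}$. We prove the following.

- If $G$ excludes a fixed fork forest as an induced subgraph, then CFLP and CpMP can be solved in time $n^{O(\log n)}$, and $P(G)$ and all $P_p(G)$ have extended formulations of that size (Theorem 10). This is the main result of this paper.
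- If a finite list of forbidden induced subgraphs contains no fork forest, then both problems are NP-hard. This gives a dichotomy for all finite lists (Theorem 14).
- For a finite list of forbidden submatrices, where customers and locations are distinguished, quasi-polynomial extended formulations exist exactly when the list contains a fork forest centered at locations and one centered at customers (Theorem 15).
- If CpMP is polynomial when the matrix $F_1$ is forbidden and when $F_2$ is forbidden, then it is polynomial when only their direct sum is forbidden (Theorem 11).

Set covering is polynomial for totally balanced matrices [14], and $P(G)$ then has a compact formulation [7]. That class is defined by infinitely many forbidden submatrices. Forbidden patterns have also been used for parameterized set covering [6]. Bipartite graphs with no induced subdivided claw with legs of lengths $1,2,3$ have bounded clique-width [17]. Those that exclude both a fork forest and a complete bipartite graph have bounded treewidth [18]. These methods do not reach our classes: mim-width, and hence clique-width, is already unbounded for bipartite graphs with no induced path on eight nodes [5].

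The closest earlier result concerns stable sets. Following [10], Gartland et al. [11] solved the maximum weight stable set problem in quasi-polynomial time when a fork forest is excluded. Their branching uses the fact that choosing any node deletes its neighborhood. In (1), covering a customer deletes none of its other locations. Our main step, Theorem 6, is a separator theorem that overcomes this.

This paper is organized as follows. Section 2 contains definitions and preliminary results. Section 3 proves the separator theorem. Section 4 gives the algorithms and formulations, and section 5 the characterizations.

## 2. Preliminaries

### 2.1. Definitions and notation

For a node set $D$, let $N[D]$ be the set of nodes in $D$ or adjacent to a node of $D$, and let $N(D)=N[D]\setminus D$. Two sets $D,D'$ *touch* if $N[D]\cap D'\neq\emptyset$. Otherwise they are *anticomplete*. A set is *connected* if it is nonempty and induces a connected graph. A set *hits* a family if it meets every member.

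For a graph $H$, we say that $G$ is *$H$-free* if no induced subgraph of $G$ is isomorphic to $H$, regardless of the sides. We write $kH$ for the disjoint union of $k$ copies of $H$.

We identify $G$ with its 0–1 matrix, whose rows are the customers and whose columns are the locations. For a 0–1 matrix $F$, we say that $G$ *avoids* $F$ if no submatrix of $G$ equals $F$ up to permutations of the rows and of the columns.

An *extended formulation* of a polytope is a linear system whose solution set maps linearly onto it. Its *size* is its number of inequalities. Running times count arithmetic operations, and implicit constants depend only on the forbidden graphs or matrices.

### 2.2. A reduction to the covering form

The following reduction is classical; see [15]. Suppose that assigning $u$ to $v$ earns $c(u,v)$ and that customers may remain unassigned. Let $c_1>\dots>c_k$ be the distinct positive revenues of $u$, and put $c_{k+1}=0$. Replace $u$ by customers $u_1,\dots,u_k$, where $u_i$ has weight $c_i-c_{i+1}$ and is adjacent to the locations with $c(u,v)\ge c_i$.

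Doing this for every customer gives the *level graph*, on which (1) equals the original objective. Mandatory assignment is handled by first adding a large constant to the revenue of every arc.

### 2.3. Fixings

Let $h$ be a positive integer. A *threshold set* is given by a sequence of at most $h$ customers and an integer $j$ with $1\le j\le h$. It consists of the locations adjacent to at least $j$ terms of the sequence. We use four kinds of *decisions*, and associate a node set, its *block*, with each.

| Decision | Block |
|---|---|
| Open a location $v$ | $N[v]$ |
| Close a location $v$ | $\{v\}$ |
| Close all neighbors of a customer $u$ | $N[u]$ |
| Close all locations of a threshold set $T$ | $T$ |

An *$(h,r)$-fixing* is a set of at most $r$ decisions in which no location is both opened and closed. For fixed $h$ and $r$ there are polynomially many fixings.

Consider a fixing that opens $X_1$ and closes $X_0$, and let $Z$ be the union of its blocks. We call $G-Z$ its *residual graph*. A set $X$ *agrees* with the fixing if $X_1\subseteq X\subseteq V\setminus X_0$.

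**Remark 1.** The sets that agree with the fixing are the sets $X_1\cup Y$ with $Y\subseteq V\setminus Z$. A customer in $Z$ either has a neighbor in $X_1$ or has all its neighbors in $X_0$. A customer outside $Z$ has no neighbor in $X_1$. Hence $\Gamma(X_1\cup Y)$ is the disjoint union of $\Gamma(X_1)$ and the set covered by $Y$ in $G-Z$.

Given $X\subseteq V$, an *$X$-block* is the block of a decision with which $X$ agrees. Every node lies in some $X$-block.

### 2.4. Some properties of VC dimension

A set system *shatters* a set $W$ if every subset of $W$ is the intersection of $W$ with a member of the system. Its *VC dimension* is the largest size of a shattered set.

**Theorem 2** (see [22], [13], [23], respectively). *Consider a finite set system of VC dimension at most $d$, a probability measure on its ground set, and $\eta>0$.*

1. *The members have at most $(m+1)^d$ different intersections with any set of $m$ points.*
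2. *Some set of points, of size bounded in terms of $d$ and $\eta$, meets every member of measure at least $\eta$.*
3. *For some $h$ depending only on $d$ and $\eta$, there is a sequence of $h$ points such that the fraction of its terms in each member differs from the measure of that member by at most $\eta$.*

The *dimension* of $G$ is the larger of the VC dimensions of $\{N(u):u\in U\}$ and $\{N(v):v\in V\}$.

**Remark 3.** If $G$ avoids an $a\times a'$ matrix $F$, then its dimension is less than $a+a'$. Indeed, if $a+a'$ locations are shattered, then $G$ contains the matrix $(F\mid I_a)$, and the other side is symmetric. In particular, for every bipartite graph $H$, the $H$-free bipartite graphs have bounded dimension.

### 2.5. Graphs with no induced t-fork

Fix $t\ge1$ and put $\ell=t+1$. A *leg* of a connected set $D$ is an induced path with $\ell$ nodes whose first node is in $N(D)$ and whose other nodes are outside $N[D]$. The next lemma uses the standard construction of an induced tree through three nodes of a triangle-free graph; cf. [8].

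**Lemma 4.** *In an $S_t$-free bipartite graph, no connected set has three pairwise anticomplete legs.*

*Proof.* Suppose that $D$ has three such legs, with first nodes $a_1,a_2,a_3$. Let $R$ be a shortest path from $a_1$ to $a_2$ with interior in $D$. Let $Q$ be a shortest path in $D\cup\{a_3\}$ from $a_3$ to a node $q$ that has a neighbor on $R$. Possibly $q=a_3$. Both paths are induced, they are disjoint, and $q$ is the only node of $Q$ with a neighbor on $R$.

If $q$ has exactly one neighbor on $R$, then $R$, $Q$ and the three legs induce a subdivided claw centered at that neighbor. Otherwise, the first and last neighbors of $q$ on $R$ are nonadjacent, because the graph is bipartite. Deleting the nodes of $R$ between them leaves an induced subdivided claw centered at $q$. In both cases each branch has at least $\ell-1=t$ nodes, a contradiction. ∎

The following is a bipartite version of the result of Bourneuf et al. [4], which builds on the path argument of Gyárfás [12]. We include a direct proof.

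**Lemma 5.** *Let $G'$ be an $S_t$-free bipartite graph with at most $n$ nodes. There is a set $K$ of at most $3\ell+1$ nodes such that every component of $G'-N[K]$ has at most $n/2$ nodes.*

*Proof.* Call a component *large* if it has more than $n/2$ nodes. We may assume that $G'$ has a large component $C_0$. Pick $v_1\in C_0$.

Suppose that $v_1,\dots,v_i$ have been chosen, that $N[v_i]$ meets $C_{i-1}$, and that $G'-N[\{v_1,\dots,v_i\}]$ has a large component $C_i$. Then $C_i$ is a proper subset of $C_{i-1}$. Choose $v_{i+1}\in C_{i-1}\setminus C_i$ with a neighbor in $C_i$. This node is adjacent to $v_i$ and lies outside $N[\{v_1,\dots,v_{i-1}\}]$. The process therefore builds an induced path $v_1,\dots,v_m$, and it stops when $C_m$ does not exist.

If $m\le3\ell+1$, let $K$ be the whole path. Otherwise let $K$ consist of its first $\ell$ and last $2\ell+1$ nodes, and let $M\ne\emptyset$ be the rest of the path.

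Suppose that $G'-N[K]$ has a large component $B$. It meets $N[M]$, because $C_m$ does not exist. It meets $C_{m-1}$, because both are large. Thus $D=M\cup B\cup C_{m-1}$ is connected. The paths

$$v_\ell,\dots,v_1,\qquad v_{m-2\ell},\dots,v_{m-\ell-1},\qquad v_m,\dots,v_{m-\ell+1}$$

are pairwise anticomplete legs of $D$. This contradicts Lemma 4. ∎

## 3. The decomposition of P(G)

This section is devoted to the following result.

**Theorem 6.** *For every $t$ there are $h$ and $r$ with the following property. If $G$ is an $S_t$-free bipartite graph with $n$ nodes, then every $X\subseteq V$ agrees with an $(h,r)$-fixing whose residual graph has no component with more than $n/2$ nodes.*

By Remark 1, $P(G)$ is then the convex hull of polynomially many faces, each of which is a product of polytopes of graphs with at most $n/2$ nodes.

Lemma 5 does not give this directly, since $N[K]$ need not be contained in few $X$-blocks. Subsection 3.1 provides a criterion for hitting a family with few blocks. We prove the theorem in subsection 3.2.

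### 3.1. Spread random sets

Given $G$, $X$ and $h$, a random node set is *$\varepsilon$-spread* if it meets each $X$-block with probability at most $\varepsilon$. The combination of the minimax theorem with VC dimension below follows the idea of sample compression in [19].

**Lemma 7.** *For all $d,s,h$ and $\varepsilon>0$ there is $q$ with the following property. Let $G$ have dimension at most $d$, let $X\subseteq V$, and let $\mathcal L$ be a family of nonempty sets of at most $s$ nodes. Then either a union of at most $q$ $X$-blocks hits $\mathcal L$, or some probability distribution on $\mathcal L$ gives an $\varepsilon$-spread random set.*

*Proof.* Assume that $\mathcal L\ne\emptyset$ and that the second alternative fails. By the minimax theorem, there is a random $X$-block that meets each $L\in\mathcal L$ with probability at least $\varepsilon$. Consider the set system whose points are the $X$-blocks and whose members are the sets $\{B:B\cap L\ne\emptyset\}$ for $L\in\mathcal L$. By Theorem 2(2), it suffices to bound its VC dimension.

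Any $m$ blocks are described using a set $W$ of at most $mh$ nodes. For a node outside $W$, membership in these blocks is determined by its side and its neighbors in $W$. By Theorem 2(1), the nodes of $G$ have at most $mh+2(mh+1)^d$ membership patterns. So if the $m$ blocks are shattered, then

$$2^m\le\bigl(mh+2(mh+1)^d\bigr)^s .$$

This bounds $m$ in terms of $d$, $s$ and $h$. ∎

**Lemma 8.** *For all $d,s$ and $0<\delta<1$ there are $h$ and $\varepsilon>0$ with the following property. If $G$ has dimension at most $d$ and $X\subseteq V$, then two independent $\varepsilon$-spread nonempty random sets of at most $s$ nodes touch with probability at most $\delta$.*

*Proof.* Put $\eta=\delta/(9s^2)$ and $\varepsilon=\eta/2$. Take $h$ from Theorem 2(3). List each random set as a sequence of $s$ nodes, with repetitions if necessary. Let $w$ be a term of the first sequence and $w'$ a term of the second. They are independent, and each lies in any given $X$-block with probability at most $\varepsilon$. Since every node lies in an $X$-block,

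$$\Pr(w=w')\le\varepsilon .$$

For a location $v$ let $\pi(v)=\Pr(w\in N(v))$. Apply Theorem 2(3) to the distribution of $w$ and the sets $N(v)$, $v\in V$. Let $T$ be the set of locations adjacent to at least $2\eta h$ terms of the resulting sequence. Only the customers in the sequence contribute, so $T$ is a threshold set.

If $v\in X$, then $N[v]$ is an $X$-block, so $\pi(v)\le\varepsilon$. Since $\varepsilon+\eta<2\eta$, we have $v\notin T$. Thus $T$ is an $X$-block, and $\Pr(w'\in T)\le\varepsilon$. Every location $v\notin T$ satisfies $\pi(v)<3\eta$. By independence,

$$\Pr(w'\text{ is a location adjacent to }w)\le\varepsilon+3\eta .$$

The same bound holds with $w$ and $w'$ exchanged. Hence $w$ and $w'$ are equal or adjacent with probability at most $3\varepsilon+6\eta<9\eta$. Summing over the $s^2$ pairs of terms proves the lemma. ∎

**Corollary 9.** *For all $d,s,k$ there are $h$ and $r$ with the following property. Let $G$ have dimension at most $d$, and let $\mathcal L_1,\dots,\mathcal L_k$ be families of nonempty sets of at most $s$ nodes. Assume that there are no pairwise anticomplete sets $L_1\in\mathcal L_1,\dots,L_k\in\mathcal L_k$. Then every $X\subseteq V$ agrees with an $(h,r)$-fixing whose residual graph, for some $i$, contains no member of $\mathcal L_i$.*

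*Proof.* Take $h,\varepsilon$ from Lemma 8 with $\delta=1/(2k^2)$, and take $r=q$ from Lemma 7. If the conclusion fails for $X$, then each $\mathcal L_i$ has an $\varepsilon$-spread random member. Chosen independently, these members are pairwise anticomplete with positive probability, a contradiction. ∎

### 3.2. The proof of Theorem 6

By Remark 3, $G$ has dimension at most $d=3t+1$. Put

$$s=m=\ell+1,\qquad \delta=\frac1{9m^2}.$$

Take $h$ and $\varepsilon$ from Lemma 8. Take $q$ from Lemma 7, applied with $\varepsilon/3$, and put $r=(6\ell+3)q$.

Fix $X$. We say that a set has *order $j$* if it is a union of at most $j$ $X$-blocks. Suppose that the theorem fails for $X$. Then for every set $Z$ of order $r$, the graph $G-Z$ has a unique component $\beta(Z)$ with more than $n/2$ nodes. If $Z\subseteq Z'$ are two such sets, then $\beta(Z')\subseteq\beta(Z)$.

Call a node $o$ *central* if $N[o]$ meets $\beta(Z)$ for every set $Z$ of order $2q$.

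**Claim 1.** *There is a random central node $o$ such that $\{o\}$ is $(\varepsilon/3)$-spread.*

By Lemma 7, it suffices to show that no set $Z$ of order $q$ contains all central nodes. Apply Lemma 5 to $G-Z$ to obtain a set $K$ disjoint from $Z$.

Suppose that no node of $K$ is central. For each $o\in K$ choose a set $Z_o$ of order $2q$ such that $\beta(Z_o)$ misses $N[o]$. The union $Z^*$ of $Z$ and these sets has order $q+2q(3\ell+1)=r$. Then $\beta(Z^*)$ misses both $Z$ and $N[K]$, contrary to the choice of $K$. This proves the claim.

A *link* between nodes $o$ and $o'$ is a connected set of fewer than $\ell$ nodes that meets both $N[o]$ and $N[o']$.

**Claim 2.** *Any two central nodes $o,o'$, possibly equal, have an $(\varepsilon/3)$-spread random link.*

Some set $Z_0$ of order $q$ hits all legs of $\{o\}$. Otherwise Lemma 7 gives an $(\varepsilon/3)$-spread random leg. Since $3\delta<1$, three independent copies of it would be pairwise anticomplete with positive probability, contrary to Lemma 4.

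Let $Z$ be any set of order $q$. The component $\beta(Z\cup Z_0)$ meets $N[o]$ and $N[o']$. Take a shortest path in this component from $N[o]$ to $N[o']$. It is induced, and only its first node is in $N[o]$. If it had at least $\ell\ge 2$ nodes, then its first node would differ from $o$, and its first $\ell$ nodes would form a leg of $\{o\}$ disjoint from $Z_0$. So the path is a link disjoint from $Z$.

Thus no set of order $q$ hits all links, and the claim follows from Lemma 7.

We now embed a long fork at random, in the spirit of [16]. Consider the tree $S_m$. For each of its nodes $a$, choose a central node $o_a$ independently, as in Claim 1. Then, independently for each edge $e=aa'$, choose a link $Q_e$ between $o_a$ and $o_{a'}$ as in Claim 2. Put

$$W_e=Q_e\cup\{o_a,o_{a'}\}.$$

The random set $W_e$ is connected, has at most $s$ nodes, and is $\varepsilon$-spread. If $e$ and $e'$ have no common end, then $W_e$ and $W_{e'}$ are independent. There are fewer than $9m^2$ pairs of edges. By Lemma 8, there is an outcome in which

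$$W_e\text{ and }W_{e'}\text{ are anticomplete whenever }e\text{ and }e'\text{ have no common end.} \tag{3}$$

Fix such an outcome. Write $W_{j,i}$ for the set of the $i$th edge from the center on branch $j$, and put

$$D=W_{1,1}\cup W_{2,1}\cup W_{3,1},\qquad B_j=\bigcup_{i=2}^mW_{j,i}\quad(j=1,2,3).$$

These four sets are connected, and each $B_j$ meets $D$. By (3), the sets $B_1,B_2,B_3$ are pairwise anticomplete.

Take a shortest path in $B_j$ from $N[D]$ to $W_{j,m}$. By (3), its first node lies in no $W_{j,i}$ with $i\ge3$. By (3) and induction, its $k$th node lies in no $W_{j,i}$ with $i>k+1$. So the path has at least $m-1=\ell$ nodes. It is induced, and only its first node is in $N[D]$. That node is not in $D$, since the second node is outside $N[D]$. Hence the first $\ell$ nodes form a leg of $D$.

We have obtained three pairwise anticomplete legs of $D$, contrary to Lemma 4. This completes the proof of Theorem 6. ∎

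## 4. Algorithms and extended formulations

### 4.1. Excluding a fork forest

**Theorem 10.** *Let $H$ be a fixed fork forest. For $H$-free bipartite graphs $G$ with $n$ nodes, CFLP, CpMP and weighted set covering can be solved in time $n^{O(\log n)}$. Extended formulations of size $n^{O(\log n)}$ for $P(G)$, for every $P_p(G)$, and for the set covering polytope can be constructed within the same time bound.*

*Proof.* First assume that $G$ is $S_t$-free, and let $0\le p\le|V|$. Enumerate the $(h,r)$-fixings of Theorem 6. Keep those that open at most $p$ locations and whose residual components have at most $n/2$ nodes.

We build an acyclic digraph with one source and one sink. Each arc $a$ has a polytope $Q_a$ as its label. For a kept fixing $\alpha$, with open set $X_1$ and residual components $C_1,\dots,C_k$, create nodes $(\alpha,i,j)$ for $0\le i\le k$ and $0\le j\le p$. Add the following arcs.

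- An arc from the source to $(\alpha,0,|X_1|)$, labeled by the point $(\chi^{X_1},\chi^{\Gamma(X_1)})$.
- An arc from $(\alpha,i-1,j)$ to $(\alpha,i,j+j')$ whenever $0\le j'\le|V\cap C_i|$ and $j+j'\le p$. Its label is $P_{j'}(C_i)$, extended by zeros.
- An arc from $(\alpha,k,p)$ to the sink, labeled by $\{0\}$.

This digraph has polynomial size. Choose a source–sink path and an extreme point of each label on it. By Remark 1, the sum of these points is $(\chi^X,\chi^{\Gamma(X)})$ for some $X$ with $|X|=p$. By Theorem 6, every such $X$ arises in this way.

To solve CpMP, optimize recursively over each label and compute a longest path. To describe the polytope, we claim that

$$P_p(G)=\Bigl\{\sum_a w_a:\ w_a\in\lambda_aQ_a\text{ for all }a,\ \ \lambda\ge0\text{ is a unit source–sink flow}\Bigr\}. \tag{4}$$

The right-hand side is convex and contains all extreme points of $P_p(G)$. Conversely, decomposing $\lambda$ into paths writes each of its points as a convex combination of points of $P_p(G)$. This proves (4).

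Suppose inductively that $Q_a$ is the image of a nonempty polytope $\{x:Bx\le g\}$ under a linear map. Then $\lambda_aQ_a$ is the image of $\{x:Bx\le\lambda_ag\}$, also when $\lambda_a=0$; cf. [3]. So (4) gives a bounded extended formulation.

Induced subgraphs of $G$ are $S_t$-free. The running time and the size therefore both satisfy

$$E(n)\le n^{O(1)}E(\lfloor n/2\rfloor),$$

which gives $E(n)=n^{O(\log n)}$.

Now let $G$ be $H$-free. Choose $k$ and $t$ so that $H$ is an induced subgraph of $kS_t$. By Remark 3, $G$ has bounded dimension. Apply Corollary 9 with each $\mathcal L_i$ equal to the family of node sets of induced copies of $S_t$. Every $X$ agrees with one of polynomially many fixings whose residual graph is $S_t$-free, and these fixings can be listed in polynomial time. Use them in the construction above, and apply the first case to the residual components.

Finally, $P(G)$ is the convex hull of the polytopes $P_p(G)$, which is (4) for a digraph of parallel arcs. Set covering corresponds to the face $z=\mathbf 1$, and is solved by giving the customers sufficiently large weights. ∎

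### 4.2. Polynomial cases

Corollary 9 involves no recursion, so it also yields polynomial algorithms. Let $F_1\oplus F_2$ be the block diagonal matrix with blocks $F_1$ and $F_2$.

**Theorem 11.** *Let $F_1$ and $F_2$ be fixed 0–1 matrices. If CpMP is polynomially solvable for the graphs that avoid $F_1$ and for those that avoid $F_2$, then it is polynomially solvable for those that avoid $F_1\oplus F_2$.*

*Proof.* Let $G$ avoid $F_1\oplus F_2$, and let $\mathcal L_i$ consist of the node sets of the copies of $F_i$ in $G$. Every member of $\mathcal L_1$ touches every member of $\mathcal L_2$. By Remark 3 and Corollary 9, an optimal set agrees with one of polynomially many fixings whose residual graph avoids $F_1$ or $F_2$. For each such fixing, solve the residual problem with $p-|X_1|$ facilities. By Remark 1, the best resulting solution is optimal. ∎

The same argument extends the algorithm of [2], for problems in covering form, to a class that includes dense graphs.

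**Corollary 12.** *Fix $k$. Suppose that $G$ does not have $k$ pairwise anticomplete subgraphs, not necessarily induced, each of which is a 2-fork centered at a location. Then CpMP with $b\ge0$ is polynomially solvable on $G$.*

*Proof.* The graph avoids the direct sum of $k$ such forks, so it has bounded dimension. Corollary 9 reduces the problem to polynomially many residual graphs with no such subgraph. On these graphs the prize-collecting $p$-median problem is polynomial [2, Theorem 25]. With $c(u,v)=b(u)\ge0$, that problem is CpMP. Isolated nodes, which are excluded in [2], cause no difficulty: delete isolated customers, and give each isolated location its own customer of weight zero. ∎

## 5. The characterization of the tractable classes

A *location forest* is a 0–1 matrix whose graph is a fork forest in which every node of degree three is a location. A *customer forest* is defined in the same way. A forest of paths is of both kinds.

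For the lower bounds we use subdivision arguments in the style of [20] and [1], together with two known results.

- There are graphs with $m$ nodes whose stable set polytopes, and hence vertex cover polytopes, need extended formulations of size $2^{\Omega(\sqrt m)}$ [9].
- For even $m$, the perfect matching polytope of $K_m$ needs size $2^{\Omega(m)}$ [21].

**Lemma 13.** *Let $\mathcal F$ be a finite family of 0–1 matrices, and let $\mathcal G$ be the class of graphs that avoid all of them.*

1. *If $\mathcal F$ contains no location forest, then CFLP, CpMP and unweighted set covering are NP-hard on $\mathcal G$.*
2. *If $\mathcal F$ contains no location forest, or contains no customer forest, then $\mathcal G$ contains arbitrarily large graphs for which $P(G)$ and some $P_p(G)$ need extended formulations of size $2^{\Omega(n^{1/4})}$.*

*Proof.* Let $L\ge1$ bound the number of nodes of the members of $\mathcal F$. From a graph $J$ with no isolated node, build a graph $J'$ as follows.

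- Replace each node $v$ of degree $d(v)$ by a path $R_v$ with $2L(d(v)-1)$ edges. Its nodes in positions $0,2L,4L,\dots$ are its *ports*.
- Replace each edge $vw$ by a path with $2L+1$ edges from a port of $R_v$ to a port of $R_w$. Use each port once.

The graph $J'$ has $O(|E(J)|)$ nodes and maximum degree at most three. Its girth, and the distance between any two of its nodes of degree three, exceed $L$. Hence every induced subgraph with at most $L$ nodes of the node–edge incidence graph of $J'$ is a fork forest whose centers are nodes of $J'$.

*Case 1: $\mathcal F$ contains no location forest.* Let $G$ be this incidence graph, with the nodes of $J'$ as locations. Then $G\in\mathcal G$, and its set covers are the vertex covers of $J'$.

Subdividing an edge with $2L$ nodes increases the vertex cover number by $L$. A path with $2M$ edges has a unique vertex cover of size $M$, formed by its nodes in odd positions. Any larger cover of $R_v$ can be replaced by its $M+1$ nodes in even positions, which include all ports. Thus the vertex cover numbers of $J'$ and $J$ differ by a known amount, and set covering is NP-hard on $\mathcal G$. It reduces to CFLP with $b=2$, $f=-1$, and to CpMP with $b=1$, $f=0$.

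For the polyhedral statement, take the face $z=\mathbf 1$ of $P(G)$. Set to equality the covering inequality of every edge of $J'$, except the first edge of each path that replaces an edge of $J$. On the resulting face all ports of $R_v$ have a common value $y_v$, and these values determine all other variables. The remaining inequalities are $y_v+y_w\ge1$ for $vw\in E(J)$. So this face is isomorphic to the vertex cover polytope of $J$. Since $n=O(|V(J)|^2)$, the bound for $P(G)$ follows from [9].

*Case 2: $\mathcal F$ contains no customer forest.* Take $J=K_m$ with $m$ even, and let the nodes of $J'$ be the customers. Again $G\in\mathcal G$. On the face $z=\mathbf 1$ of $P(G)$ the inequality $\sum_v y(v)\ge|U|/2$ is valid, and equality defines the perfect matching polytope of $J'$.

A perfect matching of $J'$ matches exactly one port of each $R_v$ outside $R_v$. On each path that replaces an edge, it uses both end edges or neither. So it defines a perfect matching of $J$, and every perfect matching of $J$ arises in this way. Thus a face of $P(G)$ projects onto the perfect matching polytope of $K_m$, and the bound follows from [21].

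In both cases $P(G)$ is the convex hull of at most $n+1$ polytopes $P_p(G)$. By [3], one of them also needs size $2^{\Omega(n^{1/4})}$. ∎

From Theorem 10 and Lemma 13 we obtain the two characterizations.

**Theorem 14.** *Let $\mathcal H$ be a finite family of graphs, and consider the bipartite graphs that are $H$-free for every $H\in\mathcal H$. If $\mathcal H$ contains a fork forest, then CFLP, CpMP and weighted set covering are solvable on this class in time $n^{O(\log n)}$. Otherwise all three problems are NP-hard on this class.*

*Proof.* The first statement is Theorem 10. For the second, apply Lemma 13(1) to the matrices of all bipartitions of the bipartite members of $\mathcal H$. ∎

**Theorem 15.** *Let $\mathcal F$ be a finite family of 0–1 matrices. For the class of graphs that avoid every member of $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ contains a location forest and a customer forest, possibly the same matrix.*
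2. *The polytopes $P(G)$ have extended formulations of quasi-polynomial size.*
3. *The polytopes $P_p(G)$, for all $p$, have extended formulations of quasi-polynomial size.*

*If these conditions hold, size $n^{O(\log n)}$ suffices. Otherwise size $2^{\Omega(n^{1/4})}$ is needed for infinitely many graphs of the class.*

*Proof.* Assume condition 1, and let the two forests have at most $L$ nodes each. Among $2L-1$ pairwise anticomplete induced copies of $S_{L+1}$, at least $L$ have their centers on the same side. These copies contain the corresponding forest as a submatrix. Hence every graph of the class is $(2L-1)S_{L+1}$-free, and Theorem 10 applies. If condition 1 fails, apply Lemma 13(2). ∎

## 6. Final remarks

By [2], one fork centered at a location is enough for the cardinality equation to create fractional extreme points in the facility location polytope. Theorem 15 shows that, for problems in covering form, this equation nevertheless does not change which finitely defined classes have quasi-polynomial formulations.

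In view of [2], one might expect an algorithm when only the long forks centered at locations are excluded. The following shows that the hypothesis of Theorem 10 cannot be weakened in this way, unless NP has quasi-polynomial algorithms.

**Proposition 16.** *Unweighted set covering is NP-hard for bipartite graphs with no induced 4-fork centered at a location.*

*Proof.* We reduce from vertex cover in cubic graphs, with the edges as customers. Replace each node $v$, incident with edges $e_1,e_2,e_3$, by three locations $v_0,v_1,v_2$ and two new customers $a_1,a_2$. For $i=1,2$, join $v_i$ to $e_i$, $e_3$ and $a_i$. Join $v_0$ to $a_1$ and $a_2$.

A cover that uses only one of these three locations must use $v_0$, which covers no original edge. A cover that uses at least two can use $v_1$ and $v_2$ instead, which cover all five customers. So the optimum is the vertex cover number plus the number of nodes.

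The only locations of degree three are those of the form $v_1$ or $v_2$. A 4-fork centered at $v_1$ must contain $e_3$ and the branch $a_1,v_0,a_2,v_2$. Since $v_2$ is adjacent to $e_3$, it is not induced. The case of $v_2$ is symmetric. ∎

Two questions are not settled here. The first is whether the bound $n^{O(\log n)}$ in Theorem 10 can be made polynomial. The second is the computational complexity for lists of matrices that contain a location forest but no customer forest. Theorem 15 rules out small formulations for all such lists, while [2] and Proposition 16 show that set covering is polynomial for some of them and NP-hard for others.
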